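\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Level curves and non-normal spectra]{Level curves and the
computation of non-normal spectra in irrational rotation algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $H_\theta=\alpha_1U+\alpha_{-1}U^*+\beta_1V+\beta_{-1}V^*$ in an
irrational rotation algebra, and let $p_n/q_n$ be the convergents of
$\theta$. N.~Brown approximated the spectrum of $H_\theta$ by that of
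matrix models, with error $O(1/q_{n-1})$, when the operators are normal.
We obtain rates for the actual spectrum without normality. If
$\alpha_1\alpha_{-1}\overline{\beta_1\beta_{-1}}\ge0$, the spectrum is
within Hausdorff distance $80M/q_n$ of an explicit lemniscate, or filled
lemniscate, read off from one $q_n\times q_n$ matrix; here $M$ is the
largest modulus of a coefficient. If exactly one coefficient has modulus
$M$, the eigenvalues of that matrix converge to the spectrum at the exact
rate $q_n^{-1/k}$ for some integer $k$, with constants depending on the
operator. For each irrational $\theta$ we have $k=1$ on an open set of
coefficients of full measure in $\C^4$, but $k=2$ also occurs.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about computing the spectrum of
$$H_\theta=\alpha_1U_\theta+\alpha_{-1}U_\theta^*
+\beta_1V_\theta+\beta_{-1}V_\theta^*$$
from finite matrices. Here $U_\theta,V_\theta$ generate an irrational
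rotation algebra, and the coefficients are complex numbers of largest
modulus $M>0$. Replacing the generators by the $q\times q$ shift and clock
matrices gives a matrix model $h_{p/q}$. Let $\theta_n=p_n/q_n$ be the
convergents of $\theta$. Using the Pimsner--Voiculescu embedding, Brown
\cite[Theorem 4.1]{brown} showed that the pseudospectra of $H_\theta$ and
$h_{\theta_{n-1}}\oplus h_{\theta_n}$ enclose one another once the level
is raised by $204M(1/q_{n-1}+1/q_n)$. When the operators are normal, the
same number bounds the Hausdorff distance between their spectra.

The normal case is well understood. The $\frac12$-H\"older continuity
results of Avron, van Mouche and Simon \cite{AMS} and of Haagerup and
R{\o}rdam \cite{HR} easily give the rate $O(1/q_n)$ with a single matrix;
see also \cite{GS}. Without normality, estimates of this kind control
pseudospectra only, and the spectrum itself can behave badly. For
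instance, $U_\theta+2V_\theta$ has an annulus as its spectrum at
$\theta=0$ and a circle at every irrational $\theta$.

There is, however, a good qualitative picture. Particular non-normal
spectra were computed by Sarnak \cite{sarnak} and Boca \cite{boca}. Riedel
\cite{riedel} related such spectra to level curves of the logarithmic
potential of the almost Mathieu density of states. Goldsheid and
Khoruzhenko \cite{GK} studied eigenvalues of finite Hatano--Nelson
matrices along curves of this kind. The closest work to ours is that of
Wang, Wang, You and Zhou \cite{WWYZ}, who express the spectrum of a
strictly ergodic Hatano--Nelson operator through its Lyapunov exponent.
For real potentials with continuous Lyapunov exponent, they also identify
it with the support of the limiting eigenvalue distribution. These
statements carry no rate of convergence to the spectrum. Becker and Oltman
\cite{BO}, who treat complex coupling at frequency $1/N$, point to the
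lack of quantitative perturbation bounds as an obstacle at irrational
frequencies.

We prove two kinds of rates. First, suppose that
$\alpha_1\alpha_{-1}\overline{\beta_1\beta_{-1}}\ge0$. This holds whenever
$H_\theta$ is normal, whenever the coefficients are all positive, and
whenever one of them is zero. We show that $\sigma(H_\theta)$ is then
within $80M/q_n$ of a lemniscate, or filled lemniscate, given explicitly
by the characteristic polynomial of $h_{\theta_n}$. Second, suppose only
that exactly one coefficient has modulus $M$. Then the Hausdorff distance
between $\sigma(h_{\theta_n})$ and $\sigma(H_\theta)$ has the exact order
$q_n^{-1/k}$ for an integer $k$, and $k=1$ for almost all coefficients.
The constants in this second result depend on the operator. For the almost
Mathieu operator with non-real coupling, which falls under neither
hypothesis, we obtain only a qualitative statement about the spectrum.

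The uniform estimate comes from the following fact about self-adjoint
trigonometric polynomials in the generators.

\medskip
{\noindent\bf Observation}: Draw the level curves of the logarithmic
potential of the density of states in the coordinates $(x,y^2)$, where
$z=x+iy$ and $y>0$. As $\theta$ varies they move with bounded speed, and
the bound does not depend on the level.
\medskip

Section 2 collects the facts we need about rotation algebras and Lyapunov
exponents. Section 3 makes the observation precise and turns it into a
bound on Hausdorff distances. Section 4 contains the main theorem, its
proof and remarks on sharpness. In Section 5 we apply the same method to
Hatano--Nelson operators with real polynomial potentials.

\section{Preliminaries}

The material in this section is known or follows by standard arguments. We
include proofs in order to fix constants and to cover vanishing
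coefficients.

For real $\theta$, let $A_\theta$ be the universal C$^*$-algebra generated
by unitaries $U=U_\theta$ and $V=V_\theta$ with $UV=e^{2\pi i\theta}VU$.
It is simple when $\theta$ is irrational. It always has a faithful tracial
state $\tau$ with $\tau(U^jV^l)=0$ for $(j,l)\ne(0,0)$. The convergents of
an irrational $\theta$ satisfy $|\theta-\theta_n|<q_n^{-2}$.

Fractions $p/q$ are in lowest terms, with $q\ge2$. Define
$u,v\in M_q(\C)$ by $(u\psi)_j=\psi_{j+1}$ and
$(v\psi)_j=e^{2\pi ijp/q}\psi_j$ for $j\in\Z/q\Z$. The irreducible
representations of $A_{p/q}$ are
\begin{equation}\label{eq:reps}
U\mapsto\xi u,\qquad V\mapsto\eta v,\qquad |\xi|=|\eta|=1.
\end{equation}
Their equivalence classes depend only on $(\xi^q,\eta^q)$, and $\tau$ is
the average over $\xi,\eta$ of the normalized matrix trace $\tr$.

Put $\nu(X)=\|X^{-1}\|^{-1}$, with $\nu(X)=0$ if $X$ is not invertible.
The $\varepsilon$-pseudospectrum is
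$\sigma^{(\varepsilon)}(X)=\{z:\nu(z-X)\le\varepsilon\}$. In the presence
of a faithful trace, left invertible elements are invertible. Hence
$\nu(X)$ is the infimum of $\|X\psi\|$ over unit vectors in all
representations. If $X$ is normal, then $\nu(z-X)=d(z,\sigma(X))$.

\begin{lem}\label{lem:nu}
Let $X_\theta=\sum_j(a_jU_\theta^j+b_jV_\theta^j)$ be a finite sum with
fixed coefficients, and let $D=\sum_j|j|(|a_j|+|b_j|)$. If $x$ is the
image of $X_{p/q}$ in any one of the representations \eqref{eq:reps}, then
$$|\nu(X_\theta)-\nu(X_{\theta'})|\le D\sqrt{\pi|\theta-\theta'|},
\qquad 0\le\nu(x)-\nu(X_{p/q})\le\pi D/q.$$
\end{lem}

\begin{proof}
We tensor with Weyl operators, as in \cite{GS}. Let
$r=\sqrt{2\pi|\theta-\theta'|}$. On $L^2(\R)$ let $W_1$ be translation by
$\pm r$ and $W_2$ multiplication by $e^{irt}$. For the right choice of
sign, $U_\theta\otimes W_1$ and $V_\theta\otimes W_2$ represent
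$A_{\theta'}$. The unit vector $\chi=\pi^{-1/4}e^{-t^2/2}$ satisfies
$\|W_i^j\chi-\chi\|\le|j|r/\sqrt2$. Thus
$\|X_{\theta'}(\psi\otimes\chi)\|\le\|X_\theta\psi\|+Dr/\sqrt2$ for unit
vectors $\psi$, and the first estimate follows by symmetry. For the
second, every representation \eqref{eq:reps} is equivalent to one whose
two angles are within $\pi/q$ of those defining $x$.
\end{proof}

Let $H_\theta$ and $M>0$ be as in the introduction, and let
$h_{p/q}=\alpha_1u+\alpha_{-1}u^*+\beta_1v+\beta_{-1}v^*$. Choose
$\mu,\lambda$ with $\mu^2=\alpha_1\alpha_{-1}$ and
$\lambda^2=\beta_1\beta_{-1}$, and set
$$m=\max\{|\mu|,|\lambda|\}\le M,\qquad
T_\theta=\mu(U+U^*)+\lambda(V+V^*).$$
We say that $H_\theta$ has a {\em dominant coefficient} if exactly one of
its four coefficients has modulus $M$. In that case $m<M$. The next lemma
is Chambers' formula \cite{chambers}.

\begin{lem}\label{lem:chambers}
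The polynomial
$$P_{p/q}(z)=\det(z-h_{p/q})+\alpha_1^q+\alpha_{-1}^q
+\beta_1^q+\beta_{-1}^q$$
depends on the coefficients only through $\mu^2$ and $\lambda^2$. It is
the characteristic polynomial of the image of $T_{p/q}$ under
\eqref{eq:reps} with $\xi=\eta=e^{\pi i/2q}$.
\end{lem}

\begin{proof}
The determinant is homogeneous of degree $q$ in $z$ and the coefficients.
If $\omega^q=1$, it is unchanged by
$\alpha_{\pm1}\mapsto\omega^{\pm1}\alpha_{\pm1}$ and by
$\beta_{\pm1}\mapsto\omega^{\pm1}\beta_{\pm1}$. So each of its monomials
is either a monomial in $z,\mu^2,\lambda^2$ or the $q$th power of a single
coefficient. The latter occur with factor $-1$, as one sees by setting the
other three coefficients to zero. For the last assertion, note that
$\xi^q+\xi^{-q}=0$.
\end{proof}

Let $B:\R/\Z\to M_2(\C)$ be analytic, not necessarily invertible. Write
$\ell_1(\theta,B)\ge\ell_2(\theta,B)\ge-\infty$ for the Lyapunov
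exponents of the products $B(x+(j-1)\theta)\cdots B(x)$, averaged over
$x$. We use the following results of Avila, Jitomirskaya and Sadel
\cite[Theorems 1.5 and 1.2]{AJS}.

\begin{thm}\label{thm:AJS}
Let $\theta$ be irrational.
\begin{enumerate}
\item The function $\ell_1$, with values in $[-\infty,\infty)$, is jointly
continuous at $(\theta,B)$.
\item If $\ell_1>\ell_2$ and $t\mapsto\ell_1(\theta,B(\cdot+it))$ is
affine near $0$, then the cocycle is dominated. In particular there is a
continuous invariant splitting $\C^2=E^+(x)\oplus E^-(x)$ into lines with
exponents $\ell_1$ and $\ell_2$, and $B$ is injective on $E^+$.
\end{enumerate}
\end{thm}

The following description of the spectrum is a variant of
\cite[Theorem 1.1]{WWYZ}, combined with Avila's computation of the
complexified almost Mathieu exponent \cite{avila}.

\begin{lem}\label{lem:spectrum}
Let $\theta$ be irrational. As $p/q\to\theta$, the functions
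$\max\{|P_{p/q}(z)|^{1/q},m\}$ converge locally uniformly to a function
$e^{L_\theta(z)}$, which is jointly continuous in $(z,\mu,\lambda)$.
Moreover,
$$\sigma(H_\theta)=
\begin{cases}
\{L_\theta=\log M\}&\text{if there is a dominant coefficient,}\\
\{L_\theta\le\log M\}&\text{otherwise.}
\end{cases}$$
\end{lem}

\begin{proof}
Consider
$$B_z(x)=\begin{pmatrix}
z-\beta_1e^{2\pi ix}-\beta_{-1}e^{-2\pi ix}&-\mu^2\\1&0
\end{pmatrix}.$$
At frequency $p/q$, the product over one period has determinant
$\mu^{2q}$. By the usual expansion of a periodic tridiagonal determinant
and Lemma \ref{lem:chambers}, its trace is
$P_{p/q}(z)-\beta_1^qe^{2\pi iqx}-\beta_{-1}^qe^{-2\pi iqx}$. The spectral
radius of a $2\times2$ matrix is within a factor $2$ of
$\max\{|\mathrm{trace}|,|\det|^{1/2}\}$. Also, the Mahler measure of a
polynomial of bounded degree is comparable to its largest coefficient.
Therefore
$$\ell_1(p/q,B_z)=
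\log\max\{|P_{p/q}(z)|^{1/q},|\beta_1|,|\beta_{-1}|,|\mu|\}+O(1/q),$$
with an absolute constant. Taking $\beta_{\pm1}=\lambda$ and applying
Theorem \ref{thm:AJS}(1) proves the first assertion. For general
$\beta_{\pm1}$ we get
\begin{equation}\label{eq:ell}
\ell_1(\theta,B_z)=\max\{L_\theta(z),\log|\beta_1|,\log|\beta_{-1}|\}.
\end{equation}
It remains to show that $z-H_\theta$ is invertible if and only if one of
the five numbers $e^{L_\theta(z)},|\alpha_{\pm1}|,|\beta_{\pm1}|$ is
strictly larger than the other four.

Suppose that $z-H_\theta$ is invertible. By Lemma \ref{lem:nu} there is a
square around the origin such that, for $(s,t)$ in this square and all
$p/q$ near $\theta$, the determinant
$$P_{p/q}(z)-(\alpha_1\xi)^q-(\alpha_{-1}/\xi)^q
-(\beta_1\eta)^q-(\beta_{-1}/\eta)^q$$
has no zero on the torus $|\xi|=e^s$, $|\eta|=e^t$. The mean of the
logarithm of its modulus over this torus is affine in $(s,t)$, since its
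partial derivatives are winding numbers. By the comparison for Mahler
measures, this mean is within $O(1)$ of the logarithm of the largest of
the five terms in modulus. Dividing by $q$ and passing to the limit, we
find that
$$\max\{L_\theta(z),\ \log|\alpha_{\pm1}|\pm s,\
\log|\beta_{\pm1}|\pm t\}$$
is affine near the origin. The five gradients are distinct, so only one
term attains the maximum at the origin.

Conversely, suppose that one of the five numbers is strictly largest. The
automorphism $U\mapsto V$, $V\mapsto U^*$ permutes the coefficients
cyclically. It preserves $P_{p/q}$, because $(v,u^*)$ is unitarily
equivalent to $(u,v)$. So we may assume that $|\alpha_1|=M$. Represent
$A_\theta$ faithfully on $\ell^2(\Z)$ by $(U\psi)_j=\psi_{j+1}$ and
$(V\psi)_j=e^{2\pi ij\theta}\psi_j$. With
$\Psi_j=(\alpha_1\psi_j,\psi_{j-1})^T$, the equation $(z-H_\theta)\psi=f$
becomes
\begin{equation}\label{eq:rec}
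\Psi_{j+1}=\alpha_1^{-1}B_z(j\theta)\Psi_j-(f_j,0)^T.
\end{equation}
If $|\alpha_1|$ is the largest number, then $\ell_1<\log M$ by
\eqref{eq:ell}. By unique ergodicity, $\alpha_1^{-1}B_z$ is then uniformly
exponentially contracting. If $e^{L_\theta(z)}$ is the largest, then
\eqref{eq:ell} shows that $\ell_1(\theta,B_z(\cdot+it))$ is constant for
small $t$. Also $\ell_2<\log M<\ell_1$, because
$\ell_1+\ell_2=2\log|\mu|$. Theorem \ref{thm:AJS}(2) and unique ergodicity
show that $\alpha_1^{-1}B_z$ uniformly expands $E^+$ and uniformly
contracts $E^-$. In both cases \eqref{eq:rec} has exactly one $\ell^2$
solution for each $f\in\ell^2$. It is obtained by summing the contracting
component over the past and the expanding one, if any, over the future.
\end{proof}

\section{The Motion of Level Curves}

For a compactly supported probability measure $N$ on $\R$, put
$$g_N(z)=\int\log|z-t|\,dN(t),\qquad I_N(z)=\int\frac{dN(t)}{|z-t|^2}.$$
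For a family $N_s$ we write $g_s$ and $I_s$. The two quantities are
related by
\begin{equation}\label{eq:vertical}
\frac{\partial}{\partial w}\,g_N(x+i\sqrt w)=\tfrac12I_N(x+i\sqrt w),
\qquad w>0.
\end{equation}
We will show that $I_N$ also controls the change of $g_N$ under a change
of frequency or of phases. Differentiation with respect to $\theta$ is
familiar from Bellissard's work on gap edges \cite{bellissard}. What
matters here is that the bound involves only $I_N$, and not the norm of
the resolvent.

For $l\in\Z^2$ let $W_l=e^{-\pi i\theta l_1l_2}U^{l_1}V^{l_2}$. Then
$W_lW_{l'}=e^{\pi i\theta\,l\wedge l'}W_{l+l'}$, where
$l\wedge l'=l_1l_2'-l_2l_1'$. We also write $\tau$ for the normalized
trace on $M_r(\C)\otimes A_\theta$.

\begin{lem}\label{lem:theta}
Let $S_\theta=\sum c_l\otimes W_l$ be a finite sum with fixed matrices
$c_l=c_{-l}^*\in M_r(\C)$. Put $X_\theta=\sum l_1c_l\otimes W_l$ and
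$Y_\theta=\sum l_2c_l\otimes W_l$, and let $N_\theta$ be the spectral
distribution of $S_\theta$ with respect to $\tau$. Suppose that a compact
set $K\subset\R$ contains $\sigma(S_\theta)$ for all $\theta$ in an
interval $J$. Then $g_\theta(z)$ is $C^1$ on $J\times(\C\setminus K)$, and
$$|\partial_\theta g_\theta(z)|\le
2\pi\|X_\theta\|\,\|Y_\theta\|\,I_\theta(z).$$
\end{lem}

\begin{proof}
We drop the subscript $\theta$. Start from
$$\tau(S^n)=\sum_{l^1+\dots+l^n=0}\tr(c_{l^1}\cdots c_{l^n})
\exp\Big(\pi i\theta\sum_{j<j'}l^j\wedge l^{j'}\Big).$$
Differentiating and using the trace property gives
\begin{align*}
\partial_\theta\tau(S^n)
&=\pi i\sum_{a+b+c=n-2}\tau(S^aXS^bYS^c-S^aYS^bXS^c)\\
&=\pi i\sum_{a+b=n-2}(a-b)\,\tau(S^aXS^bY).
\end{align*}
For a $C^2$ function $f$, define
$$F_f(t,t')=\int_0^1(2s-1)f''(st+(1-s)t')\,ds.$$
This vanishes on the diagonal, and off the diagonal
$$F_f(t,t')=\frac{f'(t)+f'(t')}{t-t'}-2\,\frac{f(t)-f(t')}{(t-t')^2}.$$
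For $f(t)=t^n$ it equals $\sum_{a+b=n-2}(a-b)t^a(t')^b$. Let $S_L$ and
$S_R$ be left and right multiplication by $S$ on $L^2(\tau)$; they are
commuting self-adjoint operators. We have shown that
\begin{equation}\label{eq:derivative}
\partial_\theta\tau(f(S))=\pi i\,\langle F_f(S_L,S_R)X,Y^*\rangle
\end{equation}
for polynomials $f$. Since $\sup|F_f|\le\sup|f''|$ on any interval,
polynomial approximation extends \eqref{eq:derivative} to all $f\in C^2$,
and the right side is continuous in $(\theta,f)$. Take $f(t)=\log|z-t|$
near $K$. This gives the asserted regularity.

We claim that for this $f$,
\begin{equation}\label{eq:kernel}
|F_f(t,t')|\le\frac{2}{|z-t|\,|z-t'|},\qquad t,t'\in K.
\end{equation}
By continuity we may assume that $z\notin\R$, and it is then enough to
treat $\log(z-t)$, whose real part is $f$. Write
$(z-t')/(z-t)=e^{2\zeta}$ with $|\im\zeta|<\pi/2$. A direct calculation
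gives
$$-(z-t)(z-t')F_{\log(z-\cdot)}(t,t')
=\coth\zeta-\frac{\zeta}{\sinh^2\zeta}=:\varphi(\zeta).$$
The singularity at $0$ is removable, and $\varphi$ is bounded and
holomorphic on the closed strip. On its boundary,
$$\varphi(s\pm\pi i/2)=\tanh s+\frac{s\pm\pi i/2}{\cosh^2s}.$$
Put $b=\tanh^2s$. Since $|s|/\cosh^2s\le|\tanh s|$, we have
$|\varphi|^2\le4b+\frac{\pi^2}4(1-b)^2\le4$ there. The maximum principle
proves \eqref{eq:kernel}.

By \eqref{eq:derivative}, \eqref{eq:kernel} and the Cauchy--Schwarz
inequality,
$$|\partial_\theta g_\theta(z)|
\le2\pi\,\big\||z-S|^{-1}X\big\|_2\,\big\|Y^*|z-S|^{-1}\big\|_2
\le2\pi\|X\|\,\|Y\|\,\tau(|z-S|^{-2}).\qedhere$$
\end{proof}

The next lemma lets us shrink the average over the representations
\eqref{eq:reps} to a single representation.

\begin{lem}\label{lem:phase}
Let $S(\phi)$, $\phi\in\R^d$, be a smooth family of self-adjoint
$q\times q$ matrices with constant trace and with spectra in a compact set
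$K$. Assume that $\|S\|\le b_0$, $\|\partial_iS\|\le b_1$ and
$\|\partial_i^2S\|\le b_2$ for each $i$. For $0\le s\le1$, let $N_s$ be
the normalized eigenvalue distribution of $S(\sqrt s\,\phi)$, averaged
over $\phi\in[-\pi/q,\pi/q]^d$. Then $g_s(z)$ is $C^1$ on
$[0,1]\times(\C\setminus K)$, and
$$|\partial_sg_s(z)|\le\frac{d\pi^2}{4q^2}(2b_0b_2+b_1^2)\,I_s(z).$$
\end{lem}

\begin{proof}
Let $G(\phi)=\tr\log|z-S(\phi)|$ and $R=(z-S)^{-1}$. Then
$$\partial_i^2G=-\re\tr(R\,\partial_i^2S)
-\re\tr(R\,\partial_iS\,R\,\partial_iS).$$
The second term is at most $b_1^2\tr|R|^2$ in modulus. Since
$\tr\partial_i^2S=0$, the first is at most $b_2\tr|R-\tr R|$ in modulus.
If $E_j$ are the eigenvalues of $S$, then
$$\tr|R-\tr R|\le\frac1{q^2}\sum_{j,l}
\frac{|E_j-E_l|}{|z-E_j|\,|z-E_l|}\le2b_0\tr|R|^2.$$
Hence $|\partial_i^2G|\le(2b_0b_2+b_1^2)\tr|R|^2$. Write $\mathbb E$ for
the average over the cube. Integration by parts gives
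$$\partial_s\,\mathbb E\,G(\sqrt s\,\phi)=\frac14\sum_i\mathbb E
\Big[\Big(\frac{\pi^2}{q^2}-\phi_i^2\Big)
(\partial_i^2G)(\sqrt s\,\phi)\Big],$$
and both assertions follow.
\end{proof}

We now pass from potentials to sets. For $\gamma\in\R$, define the compact
sets
$$Z_\gamma(N)=\supp N\cup\{g_N\le\gamma\},\qquad
\Gamma_\gamma(N)=\{z\in Z_\gamma(N):g_N(z)\ge\gamma\}.$$
If $g_N\le\gamma$ on $\supp N$, these are simply $\{g_N\le\gamma\}$ and
$\{g_N=\gamma\}$. Let $d_H$ denote Hausdorff distance. The substitution
$y^2\mapsto y^2\pm s$ used below is reminiscent of de Bruijn's theorem on
zeros under the heat flow \cite{debruijn}.

\begin{lem}\label{lem:level}
Let $N_s$, $0\le s\le\rho$, be probability measures on a compact set
$K\subset\R$, where $0<\rho\le\frac54\varepsilon^2$. Assume that
\begin{enumerate}
\item every point of $K$ is within $\varepsilon$ of $\supp N_0$ and within
$\varepsilon$ of $\supp N_\rho$;
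\item $[0,\rho]$ is a finite union of closed intervals $J$ such that
$g_s(z)$ is $C^1$ and $|\partial_sg_s|\le\frac12I_s$ on
$J\times(\C\setminus K)$.
\end{enumerate}
Then, for every $\gamma\in\R$,
$$d_H(Z_\gamma(N_0),Z_\gamma(N_\rho))\le4\varepsilon,\qquad
d_H(\Gamma_\gamma(N_0),\Gamma_\gamma(N_\rho))\le4\varepsilon.$$
\end{lem}

\begin{proof}
The hypotheses are invariant under $s\mapsto\rho-s$, and the sets are
symmetric about $\R$. So it suffices to start from a point
$z=x+iy\in Z_\gamma(N_0)$ with $y\ge0$. By \eqref{eq:vertical} and (2),
the function $s\mapsto g_s(x+i\sqrt{w+s})$ is non-decreasing and
$s\mapsto g_s(x+i\sqrt{w-s})$ is non-increasing, as long as the radicands
are positive.

We first find $z'\in Z_\gamma(N_\rho)$ with $\im z'\ge0$ and
$|z-z'|\le4\varepsilon$. There are three cases.

If $y^2>\rho$, take $z'=x+i\sqrt{y^2-\rho}$. Then
$g_\rho(z')\le g_0(z)\le\gamma$ and $|z-z'|\le\sqrt\rho$.

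If $y^2\le\rho$ and $d(x,K)\le\sqrt{6\rho}$, take for $z'$ a point of
$\supp N_\rho$ nearest to $x$. Then
$|z-z'|^2\le(\sqrt{6\rho}+\varepsilon)^2+\rho<16\varepsilon^2$.

If $y^2\le\rho$ and $d(x,K)>\sqrt{6\rho}$, consider
$$\psi(s)=\tfrac12\big(g_s(x+\sqrt{2s})+g_s(x-\sqrt{2s})\big)
=\tfrac12\int\log\big((x-t)^2-2s\big)\,dN_s(t).$$
By (2), for all but finitely many $s$,
\begin{align*}
\psi'(s)&\le\tfrac14\big(I_s(x+\sqrt{2s})+I_s(x-\sqrt{2s})\big)
-\int\frac{dN_s(t)}{(x-t)^2-2s}\\
&=\frac12\int\frac{6s-(x-t)^2}{((x-t)^2-2s)^2}\,dN_s(t)\le0.
\end{align*}
Thus $\psi(\rho)\le g_0(x)\le g_0(z)\le\gamma$. One of the points
$z'=x\pm\sqrt{2\rho}$ therefore has $g_\rho(z')\le\gamma$, and
$|z-z'|\le\sqrt{3\rho}$. This proves the first estimate.

Now suppose that $z\in\Gamma_\gamma(N_0)$, and put
$z''=x+i\sqrt{y^2+\rho}$. Then $|z-z''|\le\sqrt\rho$ and
$g_\rho(z'')\ge g_0(z)\ge\gamma$. (For $y=0$, use $g_0(x+iy')\ge g_0(x)$
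and let $y'\downarrow0$.) If $g_\rho(z')\ge\gamma$, then
$z'\in\Gamma_\gamma(N_\rho)$ and we are done. Otherwise, since $g_\rho$ is
upper semicontinuous and is continuous off $\R$, it takes the value
$\gamma$ on the segment from $z'$ to $z''$. This whole segment lies within
$4\varepsilon$ of $z$.
\end{proof}

\section{Computing Spectra without Normality}

\begin{defn}
With $P_{p/q}$ as in Lemma \ref{lem:chambers}, let
$$\Sigma_{p/q}=
\begin{cases}
\{z:|P_{p/q}(z)|=M^q\}&\text{if there is a dominant coefficient,}\\
\{z:|P_{p/q}(z)|\le M^q\}&\text{otherwise.}
\end{cases}$$
\end{defn}

Thus $\Sigma_{p/q}$ is determined by the coefficients and the
characteristic polynomial of $h_{p/q}$. It lies in the disc $|z|\le5M$,
since the zeros of $P_{p/q}$ have modulus at most $4m$.

Parts (2) and (3) of the next theorem are the main results. Part (1) is,
up to the constant, a consequence of \cite{HR}, and is included for
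comparison with \cite{brown}.

\begin{thm}\label{thm:main}
Let $\theta\in(0,1)$ be irrational and let
$\alpha_{\pm1},\beta_{\pm1}\in\C$ be not all zero. Put
$$\delta_{p/q}=4\Big(\sqrt{\pi|\theta-p/q|}+\frac\pi q\Big),
\qquad\text{so that}\qquad\delta_{\theta_n}\le\frac{20}{q_n}.$$
\begin{enumerate}
\item (Pseudospectra) For every $p/q$ and every $\varepsilon>0$,
$$\sigma^{(\varepsilon)}(h_{p/q})\subset
\sigma^{(\varepsilon+M\delta_{p/q})}(H_\theta)\subset
\sigma^{(\varepsilon+2M\delta_{p/q})}(h_{p/q}).$$
If both operators are normal, then
$d_H(\sigma(h_{p/q}),\sigma(H_\theta))\le M\delta_{p/q}$.

\item (Uniform rate) If
$\alpha_1\alpha_{-1}\overline{\beta_1\beta_{-1}}\ge0$, then
$d_H(\Sigma_{p/q},\sigma(H_\theta))\le4m\,\delta_{p/q}$ for every $p/q$.
In particular,
$$d_H(\Sigma_{\theta_n},\sigma(H_\theta))\le\frac{80m}{q_n}
\le\frac{80M}{q_n}.$$

\item (Exact rate) Suppose that $m<M$, and let $k$ be the largest order of
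vanishing of $L_\theta-\log M$ on its zero set. Then $k$ is finite and
$d_H(\Sigma_{\theta_n},\sigma(H_\theta))=O(q_n^{-2/k})$. If there is a
dominant coefficient, then for all large $n$,
$$c\,q_n^{-1/k}\le d_H(\sigma(h_{\theta_n}),\sigma(H_\theta))
\le C\,q_n^{-1/k}.$$
The constants are positive and depend on $\theta$ and the coefficients.
For each $\theta$, the quadruples that have a dominant coefficient and
$k=1$ form an open set of full measure in $\C^4$.

\item (Remaining case) If $m=M$, every Hausdorff limit $\Sigma$ of a
subsequence of $(\Sigma_{\theta_n})$ satisfies
$\partial\sigma(H_\theta)\subset\Sigma\subset\sigma(H_\theta)$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:nu} gives
$|\nu(z-H_\theta)-\nu(z-h_{p/q})|\le M\delta_{p/q}$, which proves (1).

For the other parts we need more information about $L_\theta$. Let
$\Omega=\{L_\theta>\log m\}$. We claim that
$\Omega=\C\setminus\sigma(T_\theta)$ and that, uniformly on compact sets
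$Q\subset\Omega$,
\begin{equation}\label{eq:rate}
L_\theta(z)=\tau(\log|z-T_\theta|)
=\frac1{q_n}\log|P_{\theta_n}(z)|+O(q_n^{-2}).
\end{equation}
If $m=0$ this is trivial, since $P_{p/q}=z^q$. If $m>0$, the description
of $\Omega$ is Lemma \ref{lem:spectrum} applied to $T_\theta$. By Lemma
\ref{lem:nu}, $\nu(z-T_{\theta'})$ is bounded below for $z\in Q$ and
$\theta'$ near $\theta$. Apply Lemma \ref{lem:theta}, at the spectral
parameter $0$, to
$$\begin{pmatrix}0&z-T_{\theta'}\\(z-T_{\theta'})^*&0\end{pmatrix}.$$
It shows that $\tau(\log|z-T_{\theta'}|)$ is Lipschitz in $\theta'$ near
$\theta$, uniformly on $Q$. At $\theta'=p/q$ this quantity is the average
over $\phi_1,\phi_2$ of
$$\frac1q\log|P_{p/q}(z)-2\mu^q\cos\phi_1-2\lambda^q\cos\phi_2|.$$
By Lemma \ref{lem:spectrum}, $m^q/|P_{p/q}|$ is exponentially small in $q$
on $Q$ as $p/q\to\theta$. This proves the second equality in
\eqref{eq:rate}, and letting $n\to\infty$ proves the first.

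\medskip
{\em Proof of} (2). If $m=0$, then $L_\theta=\log|z|$ and
$\Sigma_{p/q}=\sigma(H_\theta)$. So let $m>0$. After multiplying
$H_\theta$ by a scalar of modulus one, we may assume that
$\mu,\lambda\ge0$. Then every $T_{\theta'}$ is self-adjoint. Let $K$ be
the closure of the union of the spectra of $T_{\theta'}$, for $\theta'$ in
the closed interval between $\theta$ and $p/q$.

We join the spectral distribution $N$ of $T_\theta$ to the normalized zero
counting measure $N'$ of $P_{p/q}$ in two steps. First we move $\theta'$
from $\theta$ to $p/q$. Lemma \ref{lem:theta}, with $X=\mu(U-U^*)$ and
$Y=\lambda(V-V^*)$, gives $|\partial_{\theta'}g|\le8\pi m^2I$. Next, let
$S(\phi)$ be the image of $T_{p/q}$ under \eqref{eq:reps} with
$\xi=e^{i(\pi/2q+\phi_1)}$ and $\eta=e^{i(\pi/2q+\phi_2)}$. Its trace is
zero. The family in Lemma \ref{lem:phase} is the spectral distribution of
$T_{p/q}$ at $s=1$, and it is $N'$ at $s=0$ by Lemma \ref{lem:chambers}.
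With $d=2$, $b_0=4m$ and $b_1=b_2=2m$, we get
$|\partial_sg|\le10\pi^2m^2q^{-2}I$.

After linear changes of parameter, the combined path satisfies hypothesis
(2) of Lemma \ref{lem:level} with
$$\rho=16\pi m^2|\theta-p/q|+20\pi^2m^2q^{-2}\le\tfrac54\varepsilon^2,
\qquad\varepsilon=m\,\delta_{p/q}.$$
Since $\tau$ is faithful, $\supp N=\sigma(T_\theta)$. Hypothesis (1)
therefore follows from Lemma \ref{lem:nu} and self-adjointness.

It remains to identify the sets. By \eqref{eq:rate}, $g_N=L_\theta$ off
$\R$. Continuity of $L_\theta$ and monotone convergence extend this to all
of $\C$. In particular $g_N=\log m\le\log M$ on $\supp N$. Also
$g_{N'}=\frac1q\log|P_{p/q}|$, which is $-\infty$ on $\supp N'$. Take
$\gamma=\log M$. By Lemma \ref{lem:spectrum}, the pair
$(\sigma(H_\theta),\Sigma_{p/q})$ equals
$(\Gamma_\gamma(N),\Gamma_\gamma(N'))$ if there is a dominant coefficient,
and $(Z_\gamma(N),Z_\gamma(N'))$ otherwise. Lemma \ref{lem:level} now
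gives (2).

\medskip
{\em Proof of} (3). Write $q=q_n$ and $P=P_{\theta_n}$. By
\eqref{eq:rate}, $L_\theta$ is harmonic on $\Omega$. It is not constant on
any component, because $e^{L_\theta}=m$ on the boundary. The set
$E=\{L_\theta=\log M\}$ is a non-empty compact subset of $\Omega$. Each of
its points is the center of a conformal coordinate $\zeta$ in which
$$L_\theta-\log M=\re\zeta^j,$$
where $j$ is the order of vanishing. We have $j>1$ only at the finitely
many critical points on $E$, so $k$ is finite.

Choose finitely many such charts $|\zeta|<3r$, bi-Lipschitz and relatively
compact in $\Omega$, so that the discs $|\zeta|<r$ cover $E$ and one chart
has $j=k$. Consider the points with $|z|\le5M$ outside these small discs.
For large $n$, Lemma \ref{lem:spectrum} shows that $|P|^{1/q}-M$ is
bounded away from zero there and has the sign of $L_\theta-\log M$. So
$\Sigma_{\theta_n}$ and $\sigma(H_\theta)$ agree outside the small discs.
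The eigenvalues of $h_{\theta_n}$ are the solutions of
$$P(z)=\alpha_1^q+\alpha_{-1}^q+\beta_1^q+\beta_{-1}^q.$$
Whenever we speak of eigenvalues we assume a dominant coefficient. The
right side then has modulus $M^q(1+O(e^{-cq}))$, so all eigenvalues lie in
the small discs.

Fix a chart. By \eqref{eq:rate} and the Borel--Carath\'eodory inequality,
a branch of $\frac1q\log(P/M^q)$ differs by an imaginary constant from a
holomorphic function
$$\Phi(\zeta)=\zeta^j+e(\zeta),\qquad
\sup_{|\zeta|\le2r}|e(\zeta)|=O(q^{-2}).$$
The curve $|P|=M^q$ is $\{\re\Phi=0\}$. The eigenvalues form the set
$\Phi^{-1}(\Lambda)$, where $\Lambda$ is a translate of
$\frac{2\pi i}q\Z$ with exponentially small real part.

We use the following consequence of Rouch\'e's theorem. Suppose that
$|\zeta_0|<r$, that $\kappa>0$ is small, that $\sup|e|<\kappa^j$ and that
$|w-\zeta_0^j|\le\kappa^j$. Then $\Phi=w$ has a solution within
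$2(j+1)\kappa$ of $\zeta_0$. Indeed, $\zeta^j-w$ has a root within
$\kappa$ of $\zeta_0$. One of the circles $|\zeta-\zeta_0|=2l\kappa$,
$1\le l\le j+1$, stays at distance at least $\kappa$ from all $j$ roots,
and on that circle $|\zeta^j-w|\ge\kappa^j>|e|$.

Let $\zeta_0\in E$ with $|\zeta_0|<r$. Taking $w=\zeta_0^j$ and
$\kappa^j=Cq^{-2}$ shows that $\zeta_0$ is within $O(q^{-2/j})$ of the
curve $|P|=M^q$. Taking $w\in\Lambda$ nearest to $\zeta_0^j$ and
$\kappa^j=4/q$ shows that it is within $O(q^{-1/j})$ of an eigenvalue.
Conversely, $\re\zeta^j=O(q^{-2})$ at every eigenvalue and at every point
belonging to just one of $\Sigma_{\theta_n}$ and $\sigma(H_\theta)$. Such
a point is within $O(q^{-2/j})$ of a $j$th root of $i\im\zeta^j$, and this
root lies in $E$. Both upper bounds follow.

For the lower bound, use a chart with $j=k$. Choose $\zeta_0$ so that
$\zeta_0^k$ is imaginary, $|\zeta_0^k|\le\pi/q$ and
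$d(\zeta_0^k,\Lambda)\ge\pi/q$. Then $\zeta_0\in E$. For large $n$, every
eigenvalue with $|\zeta|\le2r$ satisfies $|\zeta^k-\zeta_0^k|\ge1/q$.
Since $|\zeta_0|\le(\pi/q)^{1/k}$, this forces
$|\zeta-\zeta_0|\ge cq^{-1/k}$.

Finally, $k=1$ means that $L_\theta$ has no critical point on $E$. This is
an open condition on quadruples with a dominant coefficient, because
$L_\theta$ is jointly continuous and locally uniform convergence of
harmonic functions implies convergence of their gradients. Almost every
quadruple has a dominant coefficient. Where, say, $\alpha_1$ is dominant,
use $(\alpha_1,\mu^2,\beta_1,\beta_{-1})$ as coordinates. The function
$L_\theta$ depends only on the last three, and $k>1$ requires
$\log|\alpha_1|$ to be one of its countably many critical values on
$\Omega$. By Fubini's theorem this happens only on a null set.

\medskip
{\em Proof of} (4). Here there is no dominant coefficient and
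$L_\theta\ge\log M$ everywhere. The inclusion
$\Sigma\subset\sigma(H_\theta)$ follows from the locally uniform
convergence in Lemma \ref{lem:spectrum}. Let
$z_0\in\sigma(H_\theta)\setminus\Sigma$. Some disc around $z_0$ eventually
misses $\Sigma_{\theta_n}$ along the subsequence. On this disc the
functions $\frac1{q_n}\log|P_{\theta_n}|$ are harmonic and exceed
$\log M$, so they converge to $L_\theta$. Thus $L_\theta$ is harmonic
there, with a minimum at $z_0$. It is therefore equal to $\log M$ on the
disc, and $z_0$ is an interior point of $\sigma(H_\theta)$.
\end{proof}

\begin{rem} {\em Normal operators.}
If $H_\theta$ is normal, the coefficient of $UV$ in
$[H_\theta,H_\theta^*]$ vanishes. This says that
$\alpha_1\overline{\beta_{-1}}=\beta_1\overline{\alpha_{-1}}$, whence
$\alpha_1\alpha_{-1}\overline{\beta_1\beta_{-1}}=|\alpha_{-1}\beta_1|^2$.
So (2) covers every operator in the normal case of Brown's theorem.
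Moreover, its hypothesis and the bound $80m/q_n$ are unchanged under
$\alpha_{\pm1}\mapsto e^{\pm s}\alpha_{\pm1}$ and
$\beta_{\pm1}\mapsto e^{\pm t}\beta_{\pm1}$, however large $s$ and $t$
are.
\end{rem}

\begin{rem} {\em The order in (2) is sharp.}
For $H_\theta=U+U^*$ the spectrum is $[-2,2]$, we have $m=M=1$, and
$P_{p/q}(2\cos\phi)=2\cos q\phi$. Let $\phi_0$ be a multiple of $\pi/q$
nearest to $\pi/2$. Then $|2\cos q\phi|>1$ for complex $\phi$ with
$|\phi-\phi_0|\le1/(2q)$. Hence $d(2\cos\phi_0,\Sigma_{p/q})\ge c/q$.
\end{rem}

\begin{rem} {\em Eigenvalues cannot replace $\Sigma_{p/q}$ in (2).}
The spectrum of $U_\theta-V_\theta$ is the closed unit disc, while $u-v$
is nilpotent for odd $q$.

Even with a dominant coefficient, the eigenvalues can converge more slowly
than $1/q_n$. If $\mu,\lambda\ge0$, the critical points of $L_\theta$ in
$\Omega$ are the zeros of $\int(z-t)^{-1}dN(t)$. These are real and
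simple, so $k\le2$. Now take $\mu,\lambda>0$. Then $\sigma(T_\theta)$ is a
Cantor set \cite{AJ}, so it has a bounded gap. The maximum of $L_\theta$
over this gap is attained at a critical point $x_0$. The coefficients
$$\alpha_1=e^{L_\theta(x_0)},\qquad\alpha_{-1}=\mu^2/\alpha_1,\qquad
\beta_{\pm1}=\lambda$$
give $k=2$. Thus for every irrational $\theta$ there are positive
coefficients for which the eigenvalues converge at exactly the rate
$q_n^{-1/2}$.
\end{rem}

\begin{rem}\label{rem:holder} {\em H\"older continuity.}
Assume the hypothesis of (2), and let $\theta,\theta'$ both be irrational.
Apply (2) to each of them with the same $p/q$, and let $p/q\to\theta'$.
This gives
$$d_H(\sigma(H_\theta),\sigma(H_{\theta'}))\le
16m\sqrt{\pi|\theta-\theta'|},$$
a non-normal version of the estimate in \cite{AMS}. The example $U+2V$
shows that rational frequencies have to be excluded.
\end{rem}

\begin{rem} {\em What is left open.}
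If $m=M$ and the hypothesis of (2) fails, part (4) gives Hausdorff
convergence provided that $\sigma(H_\theta)$ has empty interior. We have
not proved that the interior is empty in this case, and we have no rate.
\end{rem}

\section{Polynomial Potentials}

Section 3 made no use of Chambers' formula, so it applies to other
potentials as well. Let $f$ be a real-valued trigonometric polynomial on
the unit circle, and let $a>0$. Consider the Hatano--Nelson operator
$$H_\theta^a=e^aU_\theta+e^{-a}U_\theta^*+f(V_\theta)$$
and the set
$$\Sigma^a_{p/q}=\bigcup_{|\xi|=1}
\sigma\big(e^a\xi u+e^{-a}\bar\xi u^*+f(v)\big).$$
This is the spectrum of the periodic approximant on $\ell^2(\Z)$.

\begin{thm}
There is a constant $C$, depending only on $f$, such that for all $a>0$,
all irrational $\theta,\theta'$ and all $p/q$ with $q>\deg f$,
\begin{align*}
d_H(\Sigma^a_{p/q},\sigma(H^a_\theta))
&\le C\big(\sqrt{|\theta-p/q|}+1/q\big),\\
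d_H(\sigma(H^a_{\theta'}),\sigma(H^a_\theta))
&\le C\sqrt{|\theta-\theta'|}.
\end{align*}
\end{thm}

\begin{proof}
Let $N$ be the spectral distribution of $S_\theta=U+U^*+f(V)$. By the
Thouless formula, $g_N$ is the Lyapunov exponent of this Schr\"odinger
operator. Theorem 1.1 of \cite{WWYZ} states, after the substitution
$U\mapsto-U$, that
$$\sigma(H^a_\theta)=\{g_N=a\}\cup\big(\sigma(S_\theta)\cap\{g_N>a\}\big).$$
In our notation, $\sigma(H^a_\theta)=\Gamma_a(N)$.

There is a polynomial $\Delta$ such that
$\det(z-\xi u-\xi^{-1}u^*-f(v))=\Delta(z)-\xi^q-\xi^{-q}$ for all
$\xi\ne0$. Let $N'$ be the normalized eigenvalue distribution of
$\xi u+\bar\xi u^*+f(v)$, averaged over $|\xi|=1$. Write
$\Delta(z)=w+w^{-1}$ with $|w|\ge1$. Jensen's formula gives
$g_{N'}(z)=\frac1q\log|w|$, which vanishes on $\supp N'$. Hence
$\Sigma^a_{p/q}=\{g_{N'}=a\}=\Gamma_a(N')$.

Join $N$ to the spectral distribution of $S_{p/q}$ by Lemma
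\ref{lem:theta}. To continue to $N'$, apply Lemma \ref{lem:phase} with
$d=1$ to $\xi u+\bar\xi u^*+f(e^{i\phi}v)$, and average over $\xi$. The
trace does not depend on $\phi$, because $q>\deg f$. The combined path
satisfies hypothesis (2) of Lemma \ref{lem:level} with
$\rho=C_1(|\theta-p/q|+q^{-2})$. Choose $K$ as in the proof of Theorem
\ref{thm:main}(2). By Lemma \ref{lem:nu}, the remaining hypotheses hold
with $\varepsilon=C_2(\sqrt{|\theta-p/q|}+1/q)$. Both constants depend
only on $f$. Lemma \ref{lem:level} gives the first estimate, and the
second follows as in Remark \ref{rem:holder}.
\end{proof}

\end{document}
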